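# Projection Theorems and Estimating Equations for Power-Law Families with Moving Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gayen and Kumar showed that the estimating equations of the Rényi divergence, the density power divergence and the relative $\alpha$-entropy, each on its own power-law family, have the same solutions as the corresponding projection equations. Their theorem and its later extensions require a support that does not depend on the parameter. We determine what happens without this requirement. On any sample space, each estimating equation is equivalent to a trimmed projection equation. For the Rényi divergence and the relative $\alpha$-entropy, with $k$ parameters and $n$ observations, the largest possible number of solutions is of order $n^k$. For the density power divergence and the relative $\alpha$-entropy on analytic, compactly supported families, we find the limit law of the number of solutions near a population solution. Its mean is a ratio of two determinants, and it is geometric near a population maximum when $k=1$. Finally, when the model is correct, the original equivalence holds locally with probability tending to one if and only if $\alpha<2$.

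**Keywords:** Estimating equations, Kac–Rice formula, multiple roots, parameter-dependent support, power-law family, projection theorem, robust estimation.

## 1. Introduction

Estimation by minimum divergence lets one give up a little efficiency in return for resistance to outliers [2, 12]. The resistance comes from using a power where the Kullback–Leibler divergence uses a logarithm. We deal with three divergences obtained in this way.

Let $(\mathcal X,\mu)$ be a $\sigma$-finite measure space, let $\alpha>1$, and put $\beta:=\alpha/(\alpha-1)$. Let $p,q$ be probability densities with respect to $\mu$.

1. The Rényi divergence of order $1/\alpha$ is
$$D_{1/\alpha}(p,q):=-\beta\log\int p^{1/\alpha}q^{1/\beta}\,d\mu .$$
2. The density power divergence is
$$B_\alpha(p,q):=\frac1{\alpha-1}\int p^\alpha d\mu-\beta\int pq^{\alpha-1}d\mu+\int q^\alpha d\mu .$$
3. The relative $\alpha$-entropy is
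$$\mathscr I_\alpha(p,q):=\beta\log\|p\|_\alpha-\beta\log\int pq^{\alpha-1}d\mu+\log\int q^\alpha d\mu .$$

These are exactly the orders used in robust inference.

Consider a model $\{p_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^k$ open, supports $S_\theta:=\{p_\theta>0\}$, and score $s_\theta:=\nabla_\theta\log p_\theta$ on $S_\theta$. Let $\widehat P$ be the empirical measure of a sample $X_1,\dots,X_n$. Let $\hat p$ be its density if $\mathcal X$ is discrete, and a density estimate otherwise. The three divergences lead to the generalized Hellinger equation, the equation of Basu et al. [2], and the equation of Jones et al. [12]:

$$\int_{S_\theta}\hat p^{1/\alpha}p_\theta^{1/\beta}s_\theta\,d\mu=0,\tag{1.1}$$

$$\int_{S_\theta}p_\theta^{\alpha-1}s_\theta\,d\widehat P=\int_{S_\theta}p_\theta^{\alpha}s_\theta\,d\mu,\tag{1.2}$$

$$\frac{\int_{S_\theta}p_\theta^{\alpha-1}s_\theta\,d\widehat P}{\int p_\theta^{\alpha-1}d\widehat P}=\frac{\int_{S_\theta}p_\theta^{\alpha}s_\theta\,d\mu}{\int p_\theta^\alpha d\mu}.\tag{1.3}$$

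They are first order conditions for the *reverse projection* of the data on the model, which minimizes the divergence over its second argument. A *forward projection* minimizes over the first argument. A projection theorem converts a reverse projection on a suitable family into a forward projection under linear constraints, and hence into a moment condition called the *projection equation*. For the Kullback–Leibler divergence see Csiszár and Shields [4]. Kumar and Sundaresan [15] treated $\mathscr I_\alpha$, Kumar and Sason [14] the Rényi divergence, and Csiszár and Matúš [3] the Bregman divergences.

Gayen and Kumar [6, Th. 1] proved that, for strictly positive distributions on a finite set, each of (1.1)–(1.3) on its own power-law family has the same solutions as the projection equation. They later extended this to regular continuous families [7], which include the Student-$t$ model studied by Eguchi, Komori and Kato [5], and developed the associated notion of sufficiency [8]. Wider classes of divergences are considered in [22, 24].

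Regularity in [7] includes the condition that $S_\theta$ does not depend on $\theta$. A similar support condition appears in the duality theory of [9, 26]. For $\alpha>1$, however, forward projections involve a positive part [6, 15], so their supports move. The Student-$r$ distributions, among them the Epanechnikov and semicircle laws, are the basic examples. It is observed in [7] that the projection theorems do not apply to these and that estimators must then be found case by case. Such computations are carried out in [7, 24]. Martins et al. [17] recover moment matching on families with moving support, but by using a different loss. Here we keep the equations (1.1)–(1.3) and let the support move.

We prove the following.

- **(a)** On any sample space, each estimating equation is equivalent to a *trimmed* projection equation.
- **(b)** Equations (1.1) and (1.3) have at most $\sum_{i\le k}\binom ni$ solutions for data carried by $n$ points. The order $n^k$ is attained for every $\alpha$.
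- **(c)** For (1.2) and (1.3) on analytic, compactly supported families, the number of solutions near a nondegenerate population solution has an explicit limit law. Near a population maximum, uniqueness holds in the limit if and only if the data density vanishes on the boundary of the fitted support.
- **(d)** For the same families, correctly specified, the solution of the original projection equation solves the estimating equation with probability tending to one if and only if $\alpha<2$. We find the limiting probability for every $\alpha$, and the exact rate for $\alpha<2$ and, if no direction only enlarges the support to first order, for $\alpha>2$.

Item (a) is a short computation. Its closest precursor is [9, Prop. 1], which expresses the Rényi divergence through moments restricted to $S_\theta$. The main results are (c) and (d). A precedent for (c) is Reeds' limit law for the number of roots of the Cauchy likelihood equation [20]; see also [16] on the expected number of modes of a kernel estimate. In our setting the extra solutions come from jumps of the estimating function, and they lie at distances of order $1/n$ from each other.

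Section 2 contains (a) and (b), and Section 3 contains (c) and (d). Section 4 is a summary. The auxiliary lemmas of Section 3 are proved in two appendices.

## 2. Trimmed Projection Equations and Estimating Equations

Let $h:\mathcal X\to\mathbb R$ and $f:\mathcal X\to\mathbb R^k$ be measurable, and write $[r]_+:=\max\{r,0\}$. We list the three families, each with a data measure $\nu$ and its projection equation. Throughout, $\mathbb E_\theta$ is expectation under $p_\theta$.

1. *The non-normalized $\alpha$-power-law family $\mathbb B^{(\alpha)}$.* Here
$$u_\theta:=h+F(\theta)+\theta^Tf,\qquad p_\theta:=[u_\theta]_+^{\beta-1},\qquad g:=(1,f),\qquad \nu:=\widehat P,$$
where $F$ makes $p_\theta$ a density. The projection equation is
$$\mathbb E_\theta f=\int f\,d\nu.\tag{2.1}$$

2. *The $\alpha$-power-law family $\mathbb M^{(\alpha)}$.* Here
$$u_\theta:=h+\theta^Tf,\qquad p_\theta:=Z(\theta)^{-1}[u_\theta]_+^{\beta-1},\qquad g:=(h,f),\qquad\nu:=\widehat P.$$
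The projection equation is
$$\int g\,d\nu=\lambda\,\mathbb E_\theta g\quad\text{for some }\lambda>0.\tag{2.2}$$

3. *The $(1/\alpha)$-exponential family $\mathscr E_{1/\alpha}$.* Its members are the densities proportional to $[h+\theta^Tf]_+^\beta$, that is, the escorts of the members of $\mathbb M^{(\alpha)}$ [6, 13]. We keep the notation of item 2, but let $\nu$ be the probability measure proportional to $\hat p^{1/\alpha}\mu$. The projection equation is again (2.2).

The families of [6] are the case where $\mathcal X$ is finite, $h$ is a power of a reference distribution, and $u_\theta>0$ everywhere.

We assume that $\kappa(\theta):=\|[u_\theta]_+\|_\beta$ is finite, and that $g$ is integrable under $\nu$ and each $p_\theta$. Equation (1.2) is considered where $F$ is differentiable. The term $\nabla\log Z$ is common to both sides of (1.3) and is regarded as cancelled. In (1.1) and (1.3) we count only those $\theta$ with $\nu(S_\theta)>0$.

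Up to increasing transformations, the likelihood function maximized by the reverse projection is

$$\ell(\theta):=\int[u_\theta]_+d\nu-\frac{\kappa(\theta)^\beta}{\beta}\ \text{ on }\mathbb B^{(\alpha)},\qquad \ell(\theta):=\frac{\int[u_\theta]_+d\nu}{\kappa(\theta)}\ \text{ otherwise}.\tag{2.3}$$

Define correspondingly

$$\psi_\theta:=f+\nabla F(\theta)\ \text{ on }\mathbb B^{(\alpha)},\qquad \psi_\theta:=f-\frac{\mathbb E_\theta f}{\mathbb E_\theta u_\theta}\,u_\theta\ \text{ otherwise}.\tag{2.4}$$

In each case $\psi_\theta=M(\theta)g$ for a $k\times(k+1)$ matrix $M(\theta)$.

The following lemma is a form of the forward projection theorem of [15].

**Lemma 1.** *For $z\in\mathbb R^{k+1}\setminus\{0\}$, let $\mathbb L(z)$ be the set of densities $p\in L^\alpha(\mu)$ such that $z=\lambda(p)\int gp\,d\mu$ for some $\lambda(p)>0$. Suppose $p_\theta\in\mathbb M^{(\alpha)}\cap\mathbb L(z)$. Then $p_\theta$ is the unique minimizer of $\lambda(p)\|p\|_\alpha$ on $\mathbb L(z)$, and $\theta$ maximizes $(1,\eta^T)z/\kappa(\eta)$ over $\eta\in\Theta$.*

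*Proof.* For $p\in\mathbb L(z)$ and $\eta\in\Theta$, Hölder's inequality gives
$$(1,\eta^T)z=\lambda(p)\int pu_\eta\,d\mu\le\lambda(p)\int p[u_\eta]_+d\mu\le\lambda(p)\|p\|_\alpha\,\kappa(\eta),$$
with equality throughout if and only if $p=p_\eta$ almost everywhere. Take first $\eta=\theta$, and then $p=p_\theta$. ∎

If $h=q^{\alpha-1}$ for a positive density $q\in L^\alpha(\mu)$, then $\beta\log(\lambda(p)\|p\|_\alpha)$ differs from $\mathscr I_\alpha(p,q)$ by a constant. Thus $p_\theta$ is the forward projection of $q$ on $\mathbb L(z)$.

**Theorem 1.**

*(a) On $\mathbb B^{(\alpha)}$, equation (1.2) is equivalent to*
$$\mathbb E_\theta f=\int_{S_\theta}f\,d\nu-\big(1-\nu(S_\theta)\big)\nabla F(\theta).\tag{2.5}$$
*Equation (1.3) on $\mathbb M^{(\alpha)}$ and equation (1.1) on $\mathscr E_{1/\alpha}$ are each equivalent to*
$$\int_{S_\theta}g\,d\nu=\lambda\,\mathbb E_\theta g\quad\text{for some }\lambda>0.\tag{2.6}$$

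*(b) Let the family be $\mathbb M^{(\alpha)}$ or $\mathscr E_{1/\alpha}$, and let $\nu$ consist of at most $n$ atoms. A distribution solving (2.6) is determined by the atoms in its support, and there are at most $\sum_{i=0}^k\binom ni$ such distributions. A point $\theta$ with $\nu(S_\theta)>0$ is a local maximizer of $\ell$ if and only if it solves (2.6) and $f(x)=0$ at every atom $x$ with $u_\theta(x)=0$.*

*(c) For all $\alpha>1$ and $k,m\ge1$, there are such a family on a finite set, with $h>0$, and a sample of size $n=km+1$, for which at least $m^k$ distinct distributions solve (2.6).*

*Proof.* (a) On $\mathbb B^{(\alpha)}$ we have $p_\theta^{\alpha-1}s_\theta=(\beta-1)\psi_\theta$ on $S_\theta$. Hence (1.2) reads
$$\int_{S_\theta}\psi_\theta\,d\nu=\mathbb E_\theta\psi_\theta,\tag{2.7}$$
which is (2.5).

On $\mathbb M^{(\alpha)}$ we have $s_\theta=(\beta-1)f/u_\theta-\nabla\log Z$, so (1.3) reads
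$$\frac{\int_{S_\theta}f\,d\nu}{\int_{S_\theta}u_\theta\,d\nu}=\frac{\mathbb E_\theta f}{\mathbb E_\theta u_\theta}.$$
This is again (2.7), now with $\mathbb E_\theta\psi_\theta=0$. It says that $\int_{S_\theta}(u_\theta,f)\,d\nu$ is a positive multiple of $\mathbb E_\theta(u_\theta,f)$. Since $(u_\theta,f)$ is an invertible linear image of $g$, it is equivalent to (2.6).

For $\mathscr E_{1/\alpha}$, note that $[u_\theta]_+^\beta$ is convex and differentiable in $\theta$, and integrable for all $\theta$ in an open set. Its difference quotients are monotone, so we may differentiate under the integral to get
$$\nabla\log\kappa(\theta)=\mathbb E_\theta f/\mathbb E_\theta u_\theta.\tag{2.8}$$
The score of $[u_\theta]_+^\beta/\kappa(\theta)^\beta$ is therefore $\beta\psi_\theta/u_\theta$. The left side of (1.1) is a positive multiple of $\int_{S_\theta}\psi_\theta\,d\nu$, and we are in the preceding case.

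(b) If $\theta$ solves (2.6) and $T$ is the set of atoms in $S_\theta$, then $p_\theta\in\mathbb L(\int_Tg\,d\nu)$. By Lemma 1, $T$ determines $p_\theta$.

We count the possible sets $T$ as in [25]. Given $k+1$ points $x_j$, choose $c\ne0$ with $\sum_jc_jf(x_j)=0$. Suppose that $S_\theta$ picked out exactly the points with $c_j>0$, and $S_\eta$ exactly those with $c_j<0$. Then $\sum_jc_j(u_\theta-u_\eta)(x_j)$ would be positive, whereas it is zero. So the supports shatter no set of $k+1$ points. By Sauer's lemma [23], such a class cuts out at most $\sum_{i\le k}\binom ni$ subsets of $n$ points.

For a set $T$ of atoms put $\ell_T(\eta):=\int_Tu_\eta\,d\nu/\kappa(\eta)$, so that $\ell_T\le\ell$. Equality holds at $\theta$ if $T$ contains all atoms with $u_\theta>0$ and none with $u_\theta<0$. If $\theta$ is a local maximizer of $\ell$, then for each such $T$, by (2.8),
$$0=\kappa(\theta)\nabla\ell_T(\theta)=\int_T\psi_\theta\,d\nu .$$
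The smallest $T$ gives (2.7). Adding an atom $x$ with $u_\theta(x)=0$ gives $f(x)=0$.

Conversely, under the stated conditions $u_\eta(x)=0$ for all $\eta$ at every atom with $u_\theta(x)=0$. Hence $\ell=\ell_T$ near $\theta$, where $T$ is the set of atoms in $S_\theta$. By Lemma 1, $\theta$ maximizes $\ell_T$.

(c) Let $\mathcal X=\{*\}\cup(\{1,\dots,k\}\times\{0,\dots,m\})$ with counting measure. Put $t_i:=\theta_i+m^{\alpha-1}$ and $a_j:=(j-\frac12)^{\alpha-1}$. For $\epsilon>0$ define
$$u_\theta(*)=1,\qquad u_\theta(i,0)=\epsilon^{1/\beta}t_i,\qquad u_\theta(i,j)=\epsilon(t_i-a_j)\quad(j\ge1).$$
Then $h=u_0>0$. Let the sample contain $*$ and each $(i,j)$ with $j\ge1$ once. Since $\beta>1$, as $\epsilon\to0$ we have, locally uniformly,
$$\epsilon^{-1}\log\big(n\ell(\theta)\big)\to\sum_{i=1}^k\Big(\sum_{j=1}^m[t_i-a_j]_+-\frac1\beta[t_i]_+^\beta\Big).$$
Near $t_i=j^{\alpha-1}$ the $i$th summand has derivative $j-t_i^{\beta-1}$. So the limit has a strict local maximum at each point of $\{1^{\alpha-1},\dots,m^{\alpha-1}\}^k$. For small $\epsilon$, $\ell$ has a local maximizer close to each of them. These solve (2.6) by (b), and their supports are distinct. ∎

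When $S_\theta=\mathcal X$, equations (2.5) and (2.6) are (2.1) and (2.2). This recovers the power-law cases of [6, Th. 1], without the Jacobian computation used there.

**Example 1 (location).** Let $u_\theta(x)=a(1-|x-\theta|^2)$ on $\mathbb R^d$, where $a$ is the normalizing constant. This is a family $\mathbb B^{(\alpha)}$ with $f=2ax$ and $F=-a|\theta|^2$. Equation (2.1) gives the sample mean. Equation (2.5) reads $\sum_{|X_j-\theta|<1}(X_j-\theta)=0$, which defines Huber's skipped mean [11]. For the sample $0,0,0,3$, both $0$ and $3$ are solutions and the sample mean is not. Local maximizers for this kernel were studied in [10].

**Example 2 (Student-$r$).** Let $h=-|x|^2$, and let $f$ consist of $1$, the coordinates of $x$, and a basis of the traceless quadratic forms. The resulting family $\mathbb M^{(\alpha)}$ contains the densities proportional to
$$\big[d+2\beta-(x-m)^T\Sigma^{-1}(x-m)\big]_+^{\beta-1},$$
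which have mean $m$ and covariance $\Sigma$. By (2.6), such a density solves (1.3) exactly when $m$ and $\Sigma$ are the mean and covariance of the observations in its support. At a solution, $\ell$ is proportional to $\widehat P(S_\theta)(\det\Sigma)^{-1/(2\beta)}$, which links the method to the minimum covariance determinant [21].

## 3. Projection Theorems and Large Samples

With a fixed support, the estimating equation has at most one solution, and it is given by the projection equation. We now ask how much of each assertion survives in large samples.

The family is $\mathbb B^{(\alpha)}$ or $\mathbb M^{(\alpha)}$ on $\mathbb R^d$ with Lebesgue measure. Fix $\theta_0\in\Theta$ and write $u,\psi,S$ for $u_{\theta_0},\psi_{\theta_0},S_{\theta_0}$. Put $\dot u:=\nabla_\theta u_\theta|_{\theta_0}$ and $\Gamma:=\{u=0\}$. We assume the following, which holds in both examples.

- **(A1)** $h$ and $f$ are real analytic, the components of $g$ are linearly independent, and $F$ (if present) is smooth.
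- **(A2)** There is a compact set $K$ whose interior contains $\{u_\theta\ge0\}$ for all $\theta$ near $\theta_0$.
- **(A3)** Neither $\nabla_xu$ nor $\dot u$ vanishes at any point of $\Gamma$.

Thus $\Gamma$ is a nonempty compact hypersurface which moves with $\theta$. Let $\tau$ be its surface measure (counting measure if $d=1$) divided by $|\nabla_xu|$. On $\Gamma$ we have $\psi=\dot u$. For $\mathbb M^{(\alpha)}$ we rescale $g$ so that $Z(\theta_0)=1$. We shall use that

$$c^T\psi\text{ is nonconstant on every nonempty open set, for each }c\neq0.\tag{3.1}$$

Indeed, by analyticity it would otherwise be constant on $\mathbb R^d$. For $\mathbb M^{(\alpha)}$ the constant would be $0$, since $\mathbb E_{\theta_0}\psi=0$. In both cases this contradicts (A1).

Put
$$\Phi(\theta,z):=M(\theta)(z-\mathbb E_\theta g),\qquad z_n(\theta):=\frac1n\sum_{j}g(X_j)\mathbf 1\{X_j\in S_\theta\},\qquad\bar g:=\frac1n\sum_jg(X_j).$$
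By (2.7), the estimating equation and the projection equation are, respectively,
$$G_n(\theta):=\Phi(\theta,z_n(\theta))=0\qquad\text{and}\qquad\bar G_n(\theta):=\Phi(\theta,\bar g)=0.$$
Where we use them below, the side conditions $\nu(S_\theta)>0$ and $\lambda>0$ fail with exponentially small probability.

Let the observations be i.i.d. with law $P$ and continuous density $p$, not necessarily in the model. Put $z(\theta):=\mathbb Ez_n(\theta)$ and $G:=\mathbb EG_n$. Assume that $P(S)>0$ and $G(\theta_0)=0$. With $\partial_1$ denoting the derivative in the first argument, define

$$H:=-\partial_1\Phi(\theta_0,z(\theta_0)),\qquad B_\Gamma:=\int_\Gamma\psi\psi^Tp\,d\tau,\qquad J:=H-B_\Gamma.\tag{3.2}$$

Let $\Pi$ be a Poisson process on $\Gamma\times\mathbb R$ with intensity $p(x)\tau(dx)\,ds$. Let $N^\circ\ge1$ be the number of zeros in $\mathbb R^k$ of

$$\Psi(v):=\sum_{(x,s)\in\Pi}\psi(x)\big(\mathbf 1\{s+v^T\psi(x)>0\}-\mathbf 1\{s>0\}\big)-Hv.\tag{3.3}$$

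From now on $U$ is any sufficiently small fixed open ball centred at $\theta_0$, and $c,C$ are positive constants that may change. We need four lemmas, which are proved in the appendices.

**Lemma 2.**

*(a) $M(\theta)$ and $\mathbb E_\theta g$ are smooth near $\theta_0$. The derivative of $\theta\mapsto\mathbb E_\theta\psi$ at $\theta_0$ is the positive definite matrix*
$$H_0:=(\beta-1)\int_S\psi\psi^Tu^{\beta-2}dx .$$

*(b) $G$ is $C^1$ near $\theta_0$, and $G'(\theta_0)=-J$.*

*(c) The volume of $\{x\in K:|u_\theta(x)|\le\delta\}$ is at most $C\delta$ for $\theta\in U$ and $\delta>0$. As $(\theta,\epsilon)\to(\theta_0,0+)$, the image of $\epsilon^{-1}dx$ under $x\mapsto(x,u_\theta(x)/\epsilon)$ converges vaguely on $K\times\mathbb R$ to $\tau(dx)\,ds$.*

The next lemma separates from the sample a small smooth random vector that shifts the whole estimating function. This gives a formula of Kac–Rice type [1], although $G_n$ is discontinuous. The separation uses the splitting device familiar from Markov chain theory [18].

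**Lemma 3.** *After multiplying $M(\theta)$ on the left by a smooth invertible matrix equal to $I$ at $\theta_0$, and enlarging the probability space, there exist a ball $K_0\subset\bigcap_{\theta\in U}S_\theta$, $\sigma$-fields $\mathcal F_n$, events $\Omega_n\in\mathcal F_n$ with $\Pr(\Omega_n^c)\le Ce^{-cn}$, and random vectors $Y_n$ with the following properties.*

*(a) The functions $G_n^*:=G_n-Y_n/\sqrt n$ and $\bar G_n^*:=\bar G_n-Y_n/\sqrt n$, and the observations outside $K_0$, are $\mathcal F_n$-measurable. The vector $\sqrt nY_n$ is a sum of bounded centred terms, one for each block of $k+1$ consecutive observations, and the pairs (block, term) are i.i.d.*

*(b) On $\Omega_n$, $Y_n$ has a conditional density $q_n(y)\le Ce^{-c|y|^2}$ given $\mathcal F_n$. There is a centred normal density $\phi$ such that $\sup|q_n-\phi|\to0$ in probability.*

*(c) Let $H_n(\theta):=-\partial_1\Phi(\theta,z_n(\theta))$. For every $\mathcal F_n$-measurable random function $\varphi\ge0$ on $U$, we have on $\Omega_n$*
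$$\mathbb E\Big[\sum_{\theta\in U:\,G_n(\theta)=0}\varphi(\theta)\,\Big|\,\mathcal F_n\Big]=n^{k/2}\int_U\varphi(\theta)\,|\det H_n(\theta)|\,q_n\big(-\sqrt nG_n^*(\theta)\big)\,d\theta.\tag{3.4}$$
*The same holds with $\bar G_n,\bar G_n^*,\bar g$ in place of $G_n,G_n^*,z_n(\theta)$.*

The change of $M$ affects neither the solutions nor, since $G(\theta_0)=0$, the matrices in (3.2).

**Lemma 4.** *For each $n$, take at most $n$ i.i.d. pairs $(\zeta_{n,b},\Pi_{n,b})$. Here $\zeta_{n,b}$ is a random vector with $|\zeta_{n,b}|\le C/\sqrt n$, and $\Pi_{n,b}$ is a point process on $K\times\mathbb R$ that meets each compact set with probability $O(1/n)$. If $\sum_b\zeta_{n,b}$ and $\sum_b\Pi_{n,b}$ converge in law, then they converge jointly, and the limits are independent.*

**Lemma 5.** *Let $H$ and $J$ be nonsingular, and put $N_n^\circ(\theta):=\#\{\eta\in U:G_n(\eta)=G_n(\theta)\}$. Then $N^\circ<\infty$ almost surely. For fixed $t\in\mathbb R^k$ and $\theta_n:=\theta_0+t/\sqrt n$,*
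$$\big(\sqrt nG_n^*(\theta_n),\,N_n^\circ(\theta_n)\big)\Rightarrow(\xi-Jt,\,N^\circ),$$
*where $\xi$ is a centred normal vector, independent of $N^\circ$, whose law does not depend on $t$.*

We can now settle the question of uniqueness.

**Theorem 2.** *Let $H$ and $J$ be nonsingular. The number $N_n$ of solutions of the estimating equation in $U$ converges in law to a finite random variable $N$ with*
$$\Pr(N=j)=\frac{|\det H|}{|\det J|}\,\frac{\Pr(N^\circ=j)}{j}\quad(j\ge1),\qquad \mathbb EN=\frac{|\det H|}{|\det(H-B_\Gamma)|}.\tag{3.5}$$
*If $J$ is positive definite, that is, if $\theta_0$ is a nondegenerate local maximizer of the population likelihood, then the following also hold.*

*(a) $N\ge1$ almost surely.*

*(b) $\Pr(N_n=1)\to1$ if and only if $p$ vanishes on $\Gamma$.*

*(c) If $k=1$, then $\Pr(N=j)=(1-b)b^{j-1}$ for $j\ge1$, where $b:=B_\Gamma/H$.*

*Proof.* The function $N_n^\circ(\cdot)$ is $\mathcal F_n$-measurable, since $Y_n$ cancels from its definition. At a solution it equals $N_n$. Apply (3.4) with $\varphi=\mathbf 1\{N_n^\circ=j\}$, and substitute $\theta_n=\theta_0+t/\sqrt n$. This gives
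$$j\Pr(N_n=j,\Omega_n)=\int_{\{t:\,\theta_n\in U\}}\mathbb E\Big[\mathbf 1_{\Omega_n}\mathbf 1\{N_n^\circ(\theta_n)=j\}\,|\det H_n(\theta_n)|\,q_n\big(-\sqrt nG_n^*(\theta_n)\big)\Big]dt .$$

We first bound the integrand. The matrices $H_n$ are uniformly bounded by (A2). By Lemma 2(b), $\sqrt n|G(\theta_n)|\ge2c|t|$. Hoeffding's inequality, applied to the blocks, shows that $\sqrt n|G_n^*(\theta_n)-G(\theta_n)|\le c|t|$ except with probability $Ce^{-c'|t|^2}$. By Lemma 3(b), the integrand is therefore at most $Ce^{-c''|t|^2}$, even without the factor $\mathbf 1\{N_n^\circ=j\}$. Taking $\varphi=1$ shows that $\mathbb E[N_n\mathbf 1_{\Omega_n}]$ is bounded, so $(N_n)$ is tight.

For fixed $t$, $H_n(\theta_n)\to H$ in probability. Lemmas 3(b) and 5 and dominated convergence now give
$$j\Pr(N_n=j)\to|\det H|\Pr(N^\circ=j)\int_{\mathbb R^k}\mathbb E\,\phi(Jt-\xi)\,dt=\frac{|\det H|}{|\det J|}\Pr(N^\circ=j).$$
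Together with tightness, this proves convergence in law. Summing over $j$ gives the mean, since $N^\circ$ is finite.

(a) Let $\ell_P$ be (2.3) with $\nu=P$. With the original $M$, the function $G$ is a smooth positive scalar function times $\nabla\ell_P$. Hence $J$ is a positive multiple of $-\nabla^2\ell_P(\theta_0)$, and $\theta_0$ is the unique maximizer of $\ell_P$ on $\overline U$.

The sample likelihoods are uniformly Lipschitz on $\overline U$, so they converge to $\ell_P$ uniformly, almost surely. Eventually, then, they have a maximizer $\theta\in U$. In $\ell(\eta)$, replace $[u_\eta(X_j)]_+$ by $u_\eta(X_j)\mathbf 1\{X_j\in S_\theta\}$. The result is a smooth minorant that touches $\ell$ at $\theta$. Its gradient vanishes there, which says $G_n(\theta)=0$.

(b) By (a), $N=1$ almost surely if and only if $\mathbb EN=1$, that is, $\det(J+B_\Gamma)=\det J$. As $J$ is positive definite and $B_\Gamma$ is positive semidefinite, this means $B_\Gamma=0$. By (A3) and continuity, $B_\Gamma=0$ if and only if $p=0$ on $\Gamma$.

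(c) Consider $(\Psi(v))_{v\ge0}$ and $(-\Psi(-v))_{v\ge0}$. They use the points of $\Pi$ with $s\psi(x)<0$ and with $s\psi(x)>0$ respectively. Hence they are independent copies of a compound Poisson process with drift $-H$, which almost surely does not jump from or to zero.

By the strong Markov property, each returns to zero exactly $i$ times with probability $(1-\rho)\rho^i$, for some $\rho$. We have $\rho<1$ because $N^\circ$ is finite. Thus $\Pr(N^\circ=j)=j(1-\rho)^2\rho^{j-1}$, and (3.5) gives
$$\Pr(N=j)=\frac{(1-\rho)^2\rho^{j-1}}{1-b}.$$
By (a) these probabilities sum to one over $j\ge1$. Therefore $\rho=b$. ∎

We turn to the equivalence of the two equations when the model is correct, that is, $p=p_{\theta_0}$. Then $H=H_0$ and $B_\Gamma=0$. By Theorem 2, the estimating equation has exactly one solution in $U$ with probability tending to one.

Apply the implicit function theorem to $\Phi$ at $(\theta_0,\mathbb E_{\theta_0}g)$. Whenever $\bar g$ lies in a suitable ball $O$ around $\mathbb E_{\theta_0}g$, the projection equation has exactly one solution $\tilde\theta_n\in U$, and it is a smooth function of $\bar g$. We have $\Pr(\bar g\notin O)\le Ce^{-cn}$, and
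$$W_n:=\sqrt n(\tilde\theta_n-\theta_0)\Rightarrow W\sim\mathcal N\big(0,\;H_0^{-1}\operatorname{Cov}_{\theta_0}(\psi)H_0^{-1}\big).$$
By (3.1), $W$ has a density $\phi_W$. Define
$$\Lambda(t):=\frac1\beta\int_\Gamma[-t^T\psi]_+^\beta\,d\tau .$$

**Theorem 3.** *Let $p=p_{\theta_0}$, and let $\pi_n$ be the probability that the projection equation has a solution in $U$ which also solves the estimating equation.*

*(a) If $1<\alpha<2$, then $1-\pi_n\sim n^{1-\beta/2}\,\mathbb E\Lambda(W)$. In particular $\pi_n\to1$.*

*(b) If $\alpha=2$, then $\pi_n\to\mathbb Ee^{-\Lambda(W)}\in(0,1)$.*

*(c) If $\alpha>2$, then $\pi_n\to\Pr(\min_\Gamma W^T\psi>0)\le\frac12$. If moreover $\Lambda(t)>0$ for all $t\ne0$, then*
$$\pi_n\sim n^{-k(1/2-1/\alpha)}\,\phi_W(0)\int_{\mathbb R^k}e^{-\Lambda(t)}dt .$$

*Consequently, the two equations have the same solutions in $U$ with probability tending to one if and only if $\alpha<2$.*

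*Proof.* Let $\Delta_n$ be the number of observations outside $S_{\tilde\theta_n}$, with $\tilde\theta_n:=\theta_0$ if $\bar g\notin O$. We first show that
$$\pi_n=\Pr(\Delta_n=0)+O(e^{-cn}).\tag{3.6}$$
Let $\bar g\in O$. If $\Delta_n=0$, then $G_n(\tilde\theta_n)=\bar G_n(\tilde\theta_n)=0$. If $\Delta_n>0$ and $G_n(\tilde\theta_n)=0$, then $\tilde\theta_n$ belongs to the $\mathcal F_n$-measurable set
$$\mathcal Z:=\Big\{\theta\in U:\sum_{j\in T}M(\theta)g(X_j)=0\text{ for some nonempty }T\subset\{j:X_j\notin K_0\}\Big\}.$$
For fixed $\theta\in U$, the function $M(\theta)g$ is analytic and nonconstant, so $\Pr(\theta\in\mathcal Z)=0$. By Fubini's theorem, $\mathcal Z$ is almost surely a null set. Formula (3.4) for $\bar G_n$, with $\varphi=\mathbf 1_{\mathcal Z}$, shows that on $\Omega_n$ almost surely no zero of $\bar G_n$ lies in $\mathcal Z$. This proves (3.6).

Since $p=[u]_+^{\beta-1}$, Lemma 2(c) shows that the image of $\epsilon^{-\beta}P$ under $x\mapsto(x,u(x)/\epsilon)$ converges vaguely to
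$$\omega(dx,ds):=[s]_+^{\beta-1}\tau(dx)\,ds .$$
The set $\{s+t^T\dot u(x)\le0\}$ has $\omega$-measure $\Lambda(t)$, and its boundary is $\omega$-null. Also, uniformly on $K$,
$$u_{\theta_0+\epsilon t}/\epsilon=u/\epsilon+t^T\dot u+O(\epsilon|t|^2).\tag{3.7}$$
Hence, uniformly for bounded $t$,
$$1-P(S_{\theta_0+\epsilon t})=\epsilon^\beta\big(\Lambda(t)+o(1)\big).\tag{3.8}$$
By (A3), $\Lambda$ is positive on a nonempty open set, so $\Pr(\Lambda(W)>0)>0$.

(a) Here $\beta>2$. Put $\xi_n:=n^{-1/2}\sum_{j\ge3}(g(X_j)-\mathbb E_{\theta_0}g)$. It is independent of $X_1,X_2$ and has bounded moments of every order. Uniformly in $X_1,X_2$, we have $|W_n|\le C(1+|\xi_n|)$. For bounded $\xi_n$ we also have $W_n=H_0^{-1}M(\theta_0)\xi_n+o(1)$.

For $j=1,2$, the event $X_j\notin S_{\tilde\theta_n}$ therefore forces $\sqrt n\,u(X_j)\le C(1+|\xi_n|)$. Given $\xi_n$, the two latter events are independent, each with probability at most $Cn^{-\beta/2}(1+|\xi_n|)^\beta$. Thus $\mathbb E\Delta_n(\Delta_n-1)=O(n^{2-\beta})$.

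By (3.7) and the convergence to $\omega$, uniformly for bounded $\xi_n$,
$$n^{\beta/2}\Pr(X_1\notin S_{\tilde\theta_n}\mid\xi_n)=\Lambda\big(H_0^{-1}M(\theta_0)\xi_n\big)+o(1).$$
The preceding bound gives uniform integrability, so $\mathbb E\Delta_n\sim n^{1-\beta/2}\mathbb E\Lambda(W)$. The claim follows from (3.6) and
$$\mathbb E\Delta_n-\tfrac12\mathbb E\Delta_n(\Delta_n-1)\le\Pr(\Delta_n>0)\le\mathbb E\Delta_n .$$

(b) Here $\beta=2$, and the points $(X_j,\sqrt n\,u(X_j))$ converge to a Poisson process with intensity $\omega$. By Lemma 4, applied to $\sqrt n(\bar g-\mathbb E_{\theta_0}g)$, they converge jointly with $W_n$, and the limits are independent. By (3.7), $\Delta_n$ converges in law to the number of Poisson points with $s+W^T\psi(x)\le0$. Given $W$, this number is Poisson with mean $\Lambda(W)$.

(c) Here $\beta<2$. Put
$$r_n(t):=\min_j\big(\sqrt n\,u(X_j)+t^T\dot u(X_j)\big),\qquad r(t):=\min_\Gamma t^T\psi .$$
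On $S$, the function $u$ is positive and is bounded away from zero outside any neighbourhood of $\Gamma$. So $\liminf r_n(t)\ge r(t)$.

Conversely, fix $\delta>0$ and a neighbourhood of a point of $\Gamma$ where $r(t)$ is attained. The expected number of observations in it with $\sqrt n\,u\le\delta$ is of order $n^{1-\beta/2}\to\infty$. Hence $r_n(t)\to r(t)$ in probability. The convergence is locally uniform, since the $r_n$ are uniformly Lipschitz. By (3.7), $\min_j\sqrt n\,u_{\tilde\theta_n}(X_j)\Rightarrow r(W)$.

If $r(t)=0$ is attained at $x$, then $r(t-\delta\psi(x))<0$ for all $\delta>0$, by (A3). So $\{r=0\}$ lies in the boundary of the convex set $\{r\ge0\}$, and is a null set. Therefore $\pi_n\to\Pr(r(W)>0)$. This is at most $\frac12$, since $r(W)$ and $r(-W)$ cannot both be positive.

Now suppose that $\Lambda>0$ away from the origin. Apply (3.4) for $\bar G_n$ with $\varphi(\theta)=\mathbf 1\{X_j\in S_\theta\text{ for all }j\}$, and substitute $\theta_n=\theta_0+n^{-1/\beta}t$. Up to $O(e^{-cn})$,
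$$\pi_n=n^{k/2-k/\beta}\int_{\{t:\,\theta_n\in U\}}\mathbb E\Big[\mathbf 1_{\Omega_n}\varphi(\theta_n)\,|\det\partial_1\Phi(\theta_n,\bar g)|\,q_n\big(-\sqrt n\bar G_n^*(\theta_n)\big)\Big]dt .$$
By (3.8), $\mathbb E\varphi(\theta_n)=P(S_{\theta_n})^n$ tends to $e^{-\Lambda(t)}$ and is at most $e^{-c|t|^\beta}$. The remaining factors are bounded.

Since $\sqrt n(\theta_n-\theta_0)\to0$, the vector $\sqrt n\bar G_n^*(\theta_n)$ has the same normal limit $\xi$ as $\sqrt n\bar G_n^*(\theta_0)$. Lemma 4, applied to the points $(X_j,n^{1/\beta}u(X_j))$, makes it asymptotically independent of $\varphi(\theta_n)$. So the integrand tends to $e^{-\Lambda(t)}\det H_0\,\mathbb E\phi(-\xi)$.

Finally, $\sqrt n\bar G_n(\theta_0)=\sqrt n\bar G_n^*(\theta_0)+Y_n$ converges in law to $H_0W$. By Lemma 3(b), the limit has density $y\mapsto\mathbb E\phi(y-\xi)$. Hence $\det H_0\,\mathbb E\phi(-\xi)=\phi_W(0)$. Dominated convergence and $1/\beta=1-1/\alpha$ give the stated rate.

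The last assertion of the theorem follows because each equation has exactly one solution in $U$ with probability tending to one. ∎

**Example 1 (continued).** Take $\theta_0=0$, and let $v_d$ be the volume of the unit ball. Then $\psi=2ax$, and $\tau$ is surface measure on the unit sphere divided by $2a$. For $\alpha=2$ we have $a=(d+2)/(2v_d)$, $\Lambda(t)=(d+2)|t|^2/4$ and $W\sim\mathcal N(0,I/(d+4))$. So, under the model, the probability that the sample mean solves (1.2) tends to
$$1\quad(\alpha<2),\qquad\Big(\frac{2d+8}{3d+10}\Big)^{d/2}\quad(\alpha=2),\qquad0\quad(\alpha>2).$$

Now let $p=(1-\epsilon)p_{0}+\epsilon\tilde p$, where $0\le\epsilon<1$ and $\tilde p$ is a continuous density that is constant on $S$ and gives it mass $w$. Then $H=2a(1-\epsilon+\epsilon w)I$ and $B_\Gamma=2a\epsilon wI$. For every $\alpha$, Theorem 2 gives
$$\mathbb EN=\Big(1+\frac{\epsilon w}{1-\epsilon}\Big)^d .$$
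Thus uniqueness fails under any such contamination with $\epsilon w>0$, however small.

## 4. Summary

We extended the equivalence of estimating equations and projection equations to power-law families whose support depends on the parameter. The equivalence is exact once the projection equation is trimmed to the fitted support. For the Hellinger and Jones et al. equations, the number of solutions can be of order $n^k$ and no more.

For the equations of Basu et al. and Jones et al., under (A1)–(A3), we found sharp conditions for the two conclusions of the fixed-support theory. Near a population maximum, uniqueness survives exactly when the data density vanishes on the boundary of the support. Under the model, the untrimmed projection equation gives the estimator with probability tending to one exactly when $\alpha<2$. These two results are local in the parameter. They do not cover the Hellinger equation, whose behaviour on $\mathbb R^d$ depends on the density estimate used.

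## Appendix A. Proofs of Lemmas 2, 3 and 4

*Proof of Lemma 2.* Near any point of $\Gamma$ some partial derivative of $u$ is nonzero, say that in $x_1$. Write $x=(x_1,x')$ and use $(s,x')$, with $s=u_\theta(x)$, as coordinates. This change of variables is smooth in $\theta$. We have $dx=|\partial_{x_1}u_\theta|^{-1}ds\,dx'$, and $d\tau=|\partial_{x_1}u|^{-1}dx'$ on $\Gamma$.

By a partition of unity, an integral over $K$ is a finite sum of integrals in such charts, plus one over a region where $|u_\theta|$ is bounded away from zero. Part (c) follows, on rescaling $s$ by $\epsilon$ for its second assertion.

Consider $\int\varphi\,w(u_\theta)\,dx$ with $\varphi$ smooth and $w(s)=s^r\mathbf 1\{s>0\}$, $r>-1$. In the charts, $\theta$ appears only in smooth factors, so the integral is smooth in $\theta$. If $r>0$, it may be differentiated once under the integral sign. This is clear for smooth $w$, and it persists under approximation of $w$ and $w'$ in $L^1$ near $s=0$.

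This gives the smoothness in (a). On $S$, the derivative of $p_\theta$ at $\theta_0$ is $(\beta-1)u^{\beta-2}\psi$, plus a constant vector times $p_{\theta_0}$ in the case of $\mathbb M^{(\alpha)}$. The extra term contributes nothing, because then $\mathbb E_{\theta_0}\psi=0$. So the derivative in (a) is $H_0$, which is positive definite by (3.1).

In each chart, $S_\theta$ lies on one side of a smooth graph $x_1=\gamma(x',\theta)$, with $\nabla_\theta\gamma=-\nabla_\theta u_\theta/\partial_{x_1}u_\theta$. Differentiating the limit of integration shows that $z(\theta)=\int_{S_\theta}gp\,dx$ is $C^1$, with $z'(\theta_0)=\int_\Gamma g\psi^Tp\,d\tau$. The chain rule gives $G'(\theta_0)=-H+B_\Gamma$, which is (b). ∎

*Proof of Lemma 3.* Choose an open ball $K_0$ whose closure lies in $S\cap\{p>0\}$. For small $U$, it lies in every $S_\theta$ with $\theta\in U$. Let $\mathcal V\subset\mathbb R^{k+1}$ be the span of the partial derivatives of $g$ at points of $K_0$. By (3.1), $M(\theta_0)\mathcal V=\mathbb R^k$. Choose a linear map $L:\mathbb R^k\to\mathcal V$ with $M(\theta_0)L=I$, and replace $M(\theta)$ by $(M(\theta)L)^{-1}M(\theta)$. Then
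$$\Phi(\theta,z+Ly)=\Phi(\theta,z)+y.\tag{A.1}$$

The map $(x_1,\dots,x_{k+1})\mapsto\sum_ig(x_i)$ sends $K_0^{k+1}$ into a translate of $\mathcal V$. Since $\dim\mathcal V\le k+1$, its differential is onto $\mathcal V$ at some point. Near that point there are coordinates $(y,y')$, ranging over a closed cube centred at the origin, with $y\in\mathbb R^k$ and
$$\sum_ig(x_i)=Ly+\chi(y')$$
for some function $\chi$. In these coordinates, the density of a block of $k+1$ observations is at least some $c_0>0$ on the cube.

Divide the sample into consecutive blocks, leaving at most $k$ observations over. Independently *mark* each block that falls in the cube, with probability $c_0$ divided by the density at that point. Each block is then marked with a fixed probability $\delta>0$. Given that a block is marked, its $(y,y')$ is uniform on the cube.

Let $\mathcal F_n$ be generated by the marks, the observations not in marked blocks, and the $y'$-coordinates of the marked blocks. Let $\sqrt nY_n$ be the sum of the $y$-coordinates of the marked blocks. Given $\mathcal F_n$, these are i.i.d., uniform and centred. Now (a) follows from (A.1).

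Let $\Omega_n$ be the event that at least $\delta n/(2k+2)$ blocks are marked. Its complement is exponentially unlikely, and the proportion of marked blocks tends to $\delta$. We use the local limit theorem [19, Ch. VII]: standardized sums of i.i.d. variables with a bounded density and finite variance have densities converging uniformly to the normal density. Applied to each coordinate, it gives the convergence in (b).

For the bound in (b), split the marked blocks into two nearly equal groups, so that $Y_n=Y'+Y''$. On $\Omega_n$, both parts have conditional densities bounded by $C$. Hence, by Hoeffding's inequality,
$$q_n(y)\le C\Pr(|Y'|\ge|y|/2\mid\mathcal F_n)+C\Pr(|Y''|\ge|y|/2\mid\mathcal F_n)\le C'e^{-c|y|^2}.$$

For (c), condition on $\mathcal F_n$. Partition $U$ into finitely many Borel sets according to which observations lie in $S_\theta$. On each of them, $-\sqrt nG_n^*$ is the restriction of a smooth map with derivative $\sqrt nH_n$. The area formula, summed over the pieces, gives
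$$\int_{\mathbb R^k}\ \sum_{\theta:\,-\sqrt nG_n^*(\theta)=y}\varphi(\theta)\,q_n(y)\,dy=n^{k/2}\int_U\varphi\,|\det H_n|\,q_n(-\sqrt nG_n^*)\,d\theta .$$
Since $G_n(\theta)=0$ means $-\sqrt nG_n^*(\theta)=Y_n$, this is (3.4). For $\bar G_n$ no partition is needed. ∎

*Proof of Lemma 4.* Fix a vector $a$ and a continuous compactly supported $\varphi\ge0$. Put $A:=\exp(ia^T\zeta_{n,1})$ and $A':=\exp(-\int\varphi\,d\Pi_{n,1})$. Then $|A-1|=O(n^{-1/2})$ and $\mathbb E|A'-1|=O(1/n)$. Hence $\mathbb E(AA')-\mathbb EA\,\mathbb EA'=O(n^{-3/2})$. Both terms have modulus at most one, so their $m$th powers differ by $O(n^{-1/2})$ for $m\le n$. Thus the joint transform of the two sums factorizes in the limit. ∎

## Appendix B. Proof of Lemma 5

*Step 1: distant solutions are unlikely.* We show that, for $R\ge1$,
$$\Pr\big(G_n(\eta)=G_n(\theta_n)\text{ for some }\eta\in U\text{ with }|\eta-\theta_n|>R/n\big)\le C/R.\tag{B.1}$$
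Since $J$ is nonsingular, $|G(\eta)-G(\theta)|\ge4c|\eta-\theta|$ on $U$ for some $c>0$, which we fix for this step.

Write $G_n(\theta)=\frac1n\sum_j\gamma_\theta(X_j)$, where $\gamma_\theta(x):=\Phi(\theta,g(x)\mathbf 1\{x\in S_\theta\})$. For $|\eta-\theta|\le\rho\le1$,
$$|\gamma_\eta(x)-\gamma_\theta(x)|\le e_{\theta,\rho}(x):=C\rho+C\,\mathbf 1\{x\in K,\ |u_\theta(x)|\le C\rho\}.$$
By Lemma 2(c), the first two moments of $e_{\theta,\rho}(X_1)$ are at most $C_1\rho$, where we may take $C_1\ge c$.

Cover the shell $\{\eta\in U:\rho<|\eta-\theta_n|\le2\rho\}$ by balls of radius $\rho':=c\rho/C_1$, with centres $\eta_i$ in the shell. The number of balls needed is bounded independently of $\rho$. By Chebyshev's inequality, except with probability $C/(n\rho)$, we have for all $i$
$$|G_n(\eta_i)-G_n(\theta_n)|\ge3c\rho,\qquad\frac1n\sum_je_{\eta_i,\rho'}(X_j)\le2c\rho .$$
Then $|G_n(\eta)-G_n(\theta_n)|\ge c\rho$ throughout the shell. Summing over $\rho=2^lR/n$, $l\ge0$, gives (B.1).

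*Step 2: the joint limit.* By Lemma 2(c), the points $(X_j,nu_{\theta_n}(X_j))$ with $X_j\in K$ form a point process $\Pi_n$ that converges in law to $\Pi$.

Up to $O(n^{-1/2})$, the vector $\sqrt n(G_n^*-G)(\theta_n)$ is a normalized sum of bounded, centred, i.i.d. block terms. Their covariance converges to its value at $\theta_0$, because $\gamma_{\theta_n}\to\gamma_{\theta_0}$ almost everywhere. So this vector converges in law to a centred normal $\xi$ whose law does not depend on $t$.

Also, $\sqrt nG(\theta_n)\to-Jt$, and $z_n(\theta_n)\to z(\theta_0)$ in probability. By Lemma 4,
$$\big(\sqrt nG_n^*(\theta_n),\,\Pi_n,\,z_n(\theta_n)\big)\Rightarrow\big(\xi-Jt,\,\Pi,\,z(\theta_0)\big),$$
with $\xi$ and $\Pi$ independent. By Skorokhod's representation, we may assume that the convergence is almost sure.

*Step 3: nearby solutions.* Let $N_{n,R}^\circ$ and $N_R^\circ$ be the numbers of zeros in $\{|v|\le R\}$ of
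$$\Psi_n(v):=n\big(G_n(\theta_n+v/n)-G_n(\theta_n)\big)$$
and of $\Psi$, respectively. The function $\Psi_n$ is determined by $\Pi_n$ and $z_n(\theta_n)$. For $|v|\le R$, only points in a window $K\times[-CR,CR]$ can enter or leave the support. For large $n$, the points $(x_{n,i},s_{n,i})$ of $\Pi_n$ in the window correspond one-to-one to the finitely many points $(x_i,s_i)$ of $\Pi$ there, and they converge to them. Uniformly for $|v|\le R$,
$$nu_{\theta_n+v/n}(x_{n,i})\to s_i+v^T\psi(x_i).\tag{B.2}$$

For a set $T$ of these indices, let $\Psi_{n,T}$ be obtained from $\Psi_n$ by declaring that, within the window, exactly the points of $T$ lie in $S_{\theta_n+v/n}$. It is smooth, and it converges in $C^1$ on bounded sets to $v\mapsto H(v_T-v)$, where
$$v_T:=H^{-1}\sum_i\psi(x_i)\big(\mathbf 1\{i\in T\}-\mathbf 1\{s_i>0\}\big).$$

Given the $x_i$ and the signs of the $s_i$, the $v_T$ are fixed and the $s_i$ have densities. So, almost surely, $s_i+v_T^T\psi(x_i)\ne0$ for all $i$ and $T$. The $v_T$, over all windows, form a countable collection of random vectors. Hence, for $R$ outside a countable set, almost surely $|v_T|\ne R$ for all $T$. Take such an $R$.

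Since $H$ is nonsingular, for large $n$ the map $\Psi_{n,T}$ has no zero in the ball if $|v_T|>R$. It has exactly one if $|v_T|<R$, and this zero tends to $v_T$. By (B.2), the set of window points in the support at that zero is eventually $\{i:s_i+v_T^T\psi(x_i)>0\}$. Therefore, for large $n$,
$$N_{n,R}^\circ=\#\big\{T:\ |v_T|<R,\ \ T=\{i:s_i+v_T^T\psi(x_i)>0\}\big\}=N_R^\circ .$$

Apply this to two such radii $R<R'$. By (B.1), $\Pr(N_{R'}^\circ\ne N_R^\circ)\le C/R$. Letting $R'\to\infty$ gives $\Pr(N^\circ\ne N_R^\circ)\le C/R$, so $N^\circ$ is almost surely finite. By (B.1) again, $\Pr(N_n^\circ(\theta_n)\ne N_{n,R}^\circ)\le C/R$. Letting $n\to\infty$ and then $R\to\infty$ proves the lemma. ∎

## References

1. J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields.* Wiley, 2009.
2. A. Basu, I. R. Harris, N. L. Hjort and M. C. Jones. Robust and efficient estimation by minimising a density power divergence. *Biometrika* 85 (1998), 549–559.
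3. I. Csiszár and F. Matúš. Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities. *Kybernetika* 48 (2012), 637–689.
4. I. Csiszár and P. C. Shields. *Information Theory and Statistics: A Tutorial.* Now Publishers, 2004.
5. S. Eguchi, O. Komori and S. Kato. Projective power entropy and maximum Tsallis entropy distributions. *Entropy* 13 (2011), 1746–1764.
6. A. Gayen and M. A. Kumar. Projection theorems of divergences and likelihood maximization methods. arXiv:1705.09898.
7. A. Gayen and M. A. Kumar. Projection theorems and estimating equations for power-law models. *J. Multivariate Anal.* 184 (2021). arXiv:1905.01434.
8. A. Gayen and M. A. Kumar. Generalized Fisher–Darmois–Koopman–Pitman theorem and Rao–Blackwell type estimators for power-law distributions. arXiv:2205.00530.
9. T. Guilmeau, E. Chouzenoux and V. Elvira. On variational inference and maximum likelihood estimation with the λ-exponential family. arXiv:2310.05781.
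10. K. Huang, X. Fu and N. D. Sidiropoulos. On convergence of Epanechnikov mean shift. *Proc. AAAI*, 2018.
11. P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35 (1964), 73–101.
12. M. C. Jones, N. L. Hjort, I. R. Harris and A. Basu. A comparison of related density-based minimum divergence estimators. *Biometrika* 88 (2001), 865–873.
13. P. N. Karthik and R. Sundaresan. On the equivalence of projections in relative α-entropy and Rényi divergence. arXiv:1701.06347.
14. M. A. Kumar and I. Sason. Projection theorems for the Rényi divergence on α-convex sets. *IEEE Trans. Inform. Theory* 62 (2016). arXiv:1512.02515.
15. M. A. Kumar and R. Sundaresan. Minimization problems based on relative α-entropy II: Reverse projection. *IEEE Trans. Inform. Theory* 61 (2015). arXiv:1410.5550.
16. E. Mammen, J. S. Marron and N. I. Fisher. Some asymptotics for multimodality tests based on kernel density estimates. *Probab. Theory Related Fields* 91 (1992), 115–132.
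17. A. F. T. Martins, M. Treviso, A. Farinhas, P. M. Q. Aguiar, M. A. T. Figueiredo, M. Blondel and V. Niculae. Sparse continuous distributions and Fenchel–Young losses. arXiv:2108.01988.
18. E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43 (1978), 309–318.
19. V. V. Petrov. *Sums of Independent Random Variables.* Springer, 1975.
20. J. A. Reeds. Asymptotic number of roots of Cauchy location likelihood equations. *Ann. Statist.* 13 (1985), 775–784.
21. P. J. Rousseeuw and K. Van Driessen. A fast algorithm for the minimum covariance determinant estimator. *Technometrics* 41 (1999), 212–223.
22. S. Roy, S. Basu, A. Ghosh and A. Basu. Characterization of generalized alpha-beta divergence and associated entropy measures. arXiv:2507.04637.
23. N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13 (1972), 145–147.
24. H. Singh, A. Ghosh and N. K. Hazra. On generalized likelihood estimation based on the logarithmic norm relative entropy. arXiv:2510.13179.
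25. R. S. Wenocur and R. M. Dudley. Some special Vapnik–Chervonenkis classes. *Discrete Math.* 33 (1981), 313–318.
26. T.-K. L. Wong and J. Zhang. Tsallis and Rényi deformations linked via a new λ-duality. arXiv:2107.11925.
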